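\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{hypothesis}{Hypothesis}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathfrak A}
\newcommand{\C}{\mathfrak C}
\newcommand{\D}{\mathfrak D}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{The price of the mean constraint in the robust exploratory mean-variance problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mou, Zhang and Zhou solve a robust exploratory mean-variance problem in which the risk premium lies in a closed convex set $\Xi\not\ni0$. Their policy meets its mean target in every market, but its Lagrange multiplier depends on the unknown premium. We determine what an investor can achieve without that knowledge. The target can be met exactly if and only if the affine hull of $\Xi$ misses the origin, and we then give the min-max value in closed form. Otherwise the mean must be allowed a band of relative width $\eps=e^{-\ell}$. At a fixed horizon, as $\eps\to0$, the logarithm of the optimal value grows like $\ell\ln\ell$ for deterministic premia in a compact set, and like $\ell^2$ for price-adapted premia. We find both constants. For adapted premia and long horizons, the decay exponent of the band of the known policy can be raised by a factor $3/2$, and no more, without worsening the decay exponent of the variance term.
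\end{abstract}

\noindent\textbf{Keywords.} drift uncertainty, exploratory mean-variance analysis, mean constraint, min-max problem, lower bounds

\section{Introduction}

This paper concerns the constraint $\E[X_T]=l$ in the exploratory mean-variance problem with an uncertain drift. When the drift is known, a Lagrange multiplier $\omega$ removes the constraint, both in the classical problem \cite{ZL} and in its entropy-regularized version \cite{WZ,Wang}. The optimal holding is then proportional to $\omega-X_t$ on average, so the investor needs the value of $\omega$ in order to trade.

Mou, Zhang and Zhou \cite{MZZ}, building on Jin and Zhou \cite{JZ}, let the risk premium $\varrho_t$ range over a closed convex set $\Xi$. They identify its element $\varrho^*$ of least norm as the worst case. With $\theta=|\varrho^*|^2T$, their value is an exploration term plus $(l-x_0)^2/(e^\theta-1)$. In the proof of \cite[Theorem 2]{MZZ}, the multiplier is
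\begin{equation}\label{oracle}
\omega=\frac{l\exp\{\int_0^T\varrho_t'\varrho^*dt\}-x_0}{\exp\{\int_0^T\varrho_t'\varrho^*dt\}-1},
\end{equation}
where $\varrho$ is the true premium. This choice gives the mean $l$ in every market, and Sections 4 and 5.1 of \cite{MZZ} accordingly compare policies by variance alone. A robust investor cannot evaluate \eqref{oracle}. She may try to learn $\omega$ from prices, or use a different policy altogether. We ask how close she can come to the mean and the value obtained in \cite{MZZ}.

Related work treats the mean differently. Ismail and Pham \cite[Remark 4.3]{IP} point out that its dependence on the model is the main difficulty of drift uncertainty. Pham, Wei and Zhou \cite{PWZ} solve the robust problem for the unconstrained criterion $\E X_T-\lambda\Var X_T$, with adapted drifts. Au \cite{Au} solves the exploratory problem under a Gaussian prior, where the mean is averaged over models. B\"auerle and MacKay \cite{BM} penalize the dispersion of the mean across models, following \cite{MMR}, and characterize the optimizer for a given finite penalty. To our knowledge, the cost of holding the mean at or near its target in every model has not been determined.

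We consider both deterministic premia, for which the computations of \cite{MZZ} are carried out, and price-adapted premia, as in \cite{CE,PWZ}. The mean must lie in $[l,l+\eps(l-x_0)]$ in every model. Write the min-max value as the exploration term of \cite{MZZ} plus $(l-x_0)^2v$, and put $\ell=\ln(1/\eps)$.

For $\eps=0$ the problem is feasible exactly when $\bar\theta=T\operatorname{dist}(0,\aff\Xi)^2$ is positive. In that case (Theorem \ref{exact})
\[
v=\frac{e^{-\theta}}{1-e^{-\bar\theta}}\quad\text{(deterministic)},\qquad
v=\frac{\theta}{\bar\theta}\,\frac1{e^\theta-1}\quad\text{(adapted)}.
\]
Every set with nonempty interior has $\bar\theta=0$, including the cubes and balls used in \cite{MZZ}. When $\bar\theta=0$, $T$ is fixed and $\eps\to0$, Theorems \ref{det} and \ref{adapted} give
\[
\begin{array}{ll}
\ln v\sim \ell\ln\ell/g &\text{for deterministic premia and compact }\Xi,\\[2pt]
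\ln v\asymp \ell^{4/3} &\text{for deterministic premia, if $\Xi$ contains a ray }\{\lambda x:\lambda\ge1\},\\[2pt]
\ln v\sim \ell^2/(2\theta) &\text{for adapted premia}.
\end{array}
\]
Here $g$ is an explicit geometric constant of $\Xi$. For $\bar\theta=0$, adapted premia and $T\to\infty$, there is a sharp transition: if $\ell=\frac32\theta+y\sqrt\theta$, then $(e^\theta-1)v\to1/\bar\Phi(y)$, where $\bar\Phi$ is the standard normal tail. The policy of \cite{MZZ}, with \eqref{oracle} evaluated at $\varrho^*$, reaches only $\ell\sim\theta$.

Several tools come from estimation theory. Doss and Sethuraman \cite{DS} showed that vanishing bias forces diverging variance when no unbiased estimator exists; our rates quantify this effect for portfolios. Bounding a variance by a covariance with likelihood ratios goes back to Barankin \cite{Bar}. Theorem \ref{det} uses the polynomial approximation method of \cite{CL,WY}. The use of a slab to reduce a Chebyshev problem on a convex body to one dimension appears in \cite{RS}.

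Section \ref{model} sets up the model, and Section \ref{secexact} solves the problem with the exact constraint. Section \ref{sectol} treats a positive tolerance. Section \ref{secnum} gives a numerical example and Section \ref{secconc} concludes. Two auxiliary lemmas are proved in Appendix \ref{app}.

\section{Portfolio models and the mean constraint}\label{model}

Under a measure $\PP_0$, let $Y$ and $B$ be independent Brownian motions on $[0,T]$, of dimensions $d$ and $1$. Let $\mathbb F^Y$ and $\mathbb F$ be the augmented filtrations of $Y$ and of $(Y,B)$. Discounted prices satisfy $dS_t=\operatorname{diag}(S_t)\sigma_t\,dY_t$, and $B$ is the investor's private exploration noise. A prime denotes transposition.

For a bounded $\mathbb F^Y$-progressive process $\varrho$, set
\[
\frac{d\PP_\varrho}{d\PP_0}=\exp\Big\{\int_0^T\varrho_t'dY_t-\frac12\int_0^T|\varrho_t|^2dt\Big\},\qquad W^\varrho_t=Y_t-\int_0^t\varrho_sds .
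\]
Under $\PP_\varrho$, the pair $(W^\varrho,B)$ is a Brownian motion and $B$ is independent of $Y$. The density of any of these measures with respect to any other is $\mathcal F^Y_T$-measurable and has all moments. A vector $x\in\R^d$ also denotes the constant process.

\begin{hypothesis}
The volatility $\sigma_t$ is deterministic and measurable, and $\sigma_t,\sigma_t^{-1}$ are bounded. The set $\Xi\subset\R^d$ is nonempty, closed and convex, and $0\notin\Xi$. The exploration intensity $c$ and the target gain $\Delta=l-x_0$ are positive.
\end{hypothesis}

Let $\A$ be the class of bounded $\mathbb F^Y$-progressive processes with values in $\Xi$, and let $\D\subset\A$ consist of the deterministic ones. We write $\C$ for either class.

A policy is an $\mathbb F$-progressive family of densities $\pi_t$ on $\R^d$, with means $q_t$ and covariances $\Sigma_t$. Put $u_t=\sigma_t'q_t$, $s_t^2=\tr(\sigma_t'\Sigma_t\sigma_t)$ and $I(\pi_t)=\int\pi_t\ln\pi_t$. The wealth process is
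\begin{equation}\label{wealth}
dX_t=u_t'\,dY_t+s_t\,dB_t,\qquad X_0=x_0 .
\end{equation}
This is the exploratory dynamic of \cite{Wang,MZZ}, with the market noise and the exploration noise written separately as in \cite{DDJ}. A policy may use the whole history of prices and wealth. It is admissible if $\E_\varrho\int_0^T(|u_t|^2+s_t^2+|I(\pi_t)|)dt<\infty$ for every $\varrho\in\C$. Its cost is
\[
M(\varrho,\pi)=\Var_\varrho(X_T)+c\,\E_\varrho\int_0^TI(\pi_t)\,dt .
\]
When $\E_\varrho X_T=l$, this equals the functional of \cite{MZZ} for every value of $\omega$.

For $\eps\ge0$, an admissible policy is \emph{feasible} if
\begin{equation}\label{band}
l\le \E_\varrho X_T\le l+\eps\Delta\qquad\text{for all }\varrho\in\C .
\end{equation}
A band centred at the target has the same form after $l$ and $\eps$ are renamed. Our problem is
\[
V_\C(\eps)=\inf_{\pi\text{ feasible}}\ \sup_{\varrho\in\C}M(\varrho,\pi),\qquad\inf\emptyset=+\infty .
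\]

Let $\varrho^*$ be the point of $\Xi$ nearest to $0$, and let $\theta=|\varrho^*|^2T$. The value found in \cite{MZZ} is $V^\circ=\Delta^2v^\circ+\mathcal H$, where
\[
v^\circ=\frac1{e^\theta-1},\qquad
\mathcal H=-\frac{cd}4\theta T-\frac{cdT}2\ln(\pi c)+c\int_0^T\ln|\det\sigma_t|\,dt .
\]
We define the \emph{variance term} $v_\C(\eps)$ by $V_\C(\eps)=\Delta^2v_\C(\eps)+\mathcal H$. Clearly $v_\D\le v_\A$. None of our bounds on $v_\C$ depends on $c$, $\Delta$ or $\sigma$.

We write $\PP_*,\E_*,W^*$ for the objects attached to $\varrho^*$, and $\|\cdot\|$ for the norm of $L^2(\PP_*)$. The density process of $\PP_0$ with respect to $\PP_*$ is
\[
Z_t=\exp\{-{\varrho^*}'W^*_t-\tfrac12|\varrho^*|^2t\},\qquad Z:=Z_T .
\]
Convexity gives $x'\varrho^*\ge|\varrho^*|^2$ for $x\in\Xi$. Hence $Z_t\le\exp\{-{\varrho^*}'W^\varrho_t-\frac12|\varrho^*|^2t\}$ for $\varrho\in\A$, and so
\begin{equation}\label{dom}
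\E_\varrho\,\phi(Z_t)\le\E_*\,\phi(Z_t)\qquad\text{for all $\varrho\in\A$ and all nondecreasing }\phi\ge0 .
\end{equation}

\section{Optimal solution under the exact constraint}\label{secexact}

We first separate the exploration term from the rest of the cost, and then solve the remaining problem for $\eps=0$.

\subsection{Reduction to terminal claims}

Call an $\mathcal F^Y_T$-measurable $\xi\in L^2(\PP_*)$ an \emph{$\eps$-claim} for $\C$ if
\begin{equation}\label{claim}
\E_0\xi=1,\qquad-\eps\le\E_\varrho\xi\le0\quad\text{for all }\varrho\in\C .
\end{equation}
It represents the terminal wealth $l-\Delta\xi$. The next result extends the familiar separation of mean and exploration \cite{WZ,Au} to our constraints.

\begin{proposition}\label{reduce}
\textup{(i)} For every feasible policy there is an $\eps$-claim $\xi$ such that $M(\varrho^*,\pi)\ge\Delta^2\Var_*\xi+\mathcal H$.

\textup{(ii)} For every $\eps$-claim $\xi\in L^4(\PP_0)$ there is a feasible Gaussian policy such that $M(\varrho,\pi)\le\Delta^2\Var_\varrho\xi+\mathcal H$ for all $\varrho\in\C$.
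\end{proposition}

\begin{proof}
Let $A_t=e^{-|\varrho^*|^2(T-t)}$. Gaussian laws maximize entropy for a given covariance. Minimizing then over the eigenvalues of $\sigma_t'\Sigma_t\sigma_t$, we get
\begin{equation}\label{entropy}
A_ts_t^2+cI(\pi_t)\ge-\frac{cd}2\ln\frac{\pi c}{A_t}+c\ln|\det\sigma_t| .
\end{equation}
Equality holds for Gaussian laws with $\sigma_t'\Sigma_t\sigma_t=\frac c{2A_t}I_d$. The right side integrates to $\mathcal H$.

(i) Put $\bar X_T=\E_*[X_T\mid\mathcal F_T^Y]$ and $\xi=(l-\bar X_T)/\Delta$. All densities are $\mathcal F^Y_T$-measurable, so $\E_\varrho\bar X_T=\E_\varrho X_T$ for every bounded $\varrho$. Admissibility gives $\sup_t|X_t|\in L^2(\PP_*)\subset L^1(\PP_0)$. Thus $X$ is a $\PP_0$-martingale, and $\xi$ is an $\eps$-claim.

By the existence theorem for Lipschitz backward equations with square-integrable terminal value \cite{PP}, $\bar X_T$ is the terminal value of an $\mathbb F^Y$-adapted process with
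\[
d\bar X_t=\bar u_t'(\varrho^*dt+dW^*_t),\qquad \E_*\Big[\sup_t\bar X_t^2+\int_0^T|\bar u_t|^2dt\Big]<\infty .
\]
This process is also a $\PP_0$-martingale, so $\bar X_0=x_0$. Let $N=X-\bar X$. It\^o's formula for $A_tN_t^2$ yields
\[
\E_*N_T^2=\E_*\int_0^TA_t\big(|u_t-\bar u_t+\varrho^*N_t|^2+s_t^2\big)dt .
\]
Since $\Var_*X_T=\Delta^2\Var_*\xi+\E_*N_T^2$, assertion (i) follows from \eqref{entropy}.

(ii) Write $\bar X_t=\E_0[l-\Delta\xi\mid\mathcal F^Y_t]=x_0+\int_0^t\bar u_s'dY_s$, and use the policy
\begin{equation}\label{policy}
\pi_t=\mathcal N\Big((\sigma_t')^{-1}\big(\bar u_t-\varrho^*(X_t-\bar X_t)\big),\ \frac c{2A_t}(\sigma_t\sigma_t')^{-1}\Big).
\end{equation}
Then $N=X-\bar X$ solves $dN_t=-N_t{\varrho^*}'dY_t+\sqrt{cd/(2A_t)}\,dB_t$ with $N_0=0$, so it has all moments. The Burkholder--Davis--Gundy inequality gives $\int_0^T|\bar u_t|^2dt\in L^2(\PP_0)$. Hence the policy is admissible.

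By variation of constants, $N_T$ is, conditionally on $Y$, a Wiener integral with respect to $B$. Therefore $\E_\varrho[N_T\mid\mathcal F^Y_T]=0$. This proves \eqref{band} and shows that $\Var_\varrho X_T=\Delta^2\Var_\varrho\xi+\E_\varrho N_T^2$. Under $\PP_\varrho$, the drift of $A_tN_t^2$ is
\[
2A_tN_t^2(|\varrho^*|^2-\varrho_t'\varrho^*)+A_ts_t^2\le A_ts_t^2 .
\]
The equality case of \eqref{entropy} completes the proof.
\end{proof}

\begin{remark}\label{frozen}
Every $\eps$-claim satisfies $1=\E_*[Z\xi]\le\Cov_*(Z,\xi)$, so $v_\C(\eps)\ge v^\circ$. For $\xi=v^\circ(Z-1)$, the policy \eqref{policy} is that of \cite{MZZ} with the multiplier \eqref{oracle} evaluated at $\varrho^*$. It shows that $v_\D(\eps)=v^\circ$ for $\eps\ge v^\circ$. For a constant premium $x$, its mean is
\begin{equation}\label{miss}
\E_xX_T=l+\Delta v^\circ\big(1-e^{-(x-\varrho^*)'\varrho^*T}\big).
\end{equation}
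\end{remark}

Proposition \ref{reduce} also holds for $c=0$ and ordinary portfolios, with $\mathcal H=0$. All our results therefore apply to the robust problem without exploration as well.

\subsection{Robust solution and feasibility}

Let $\bar\varrho$ be the point of the affine hull $\aff\Xi$ nearest to $0$, and put $\bar\theta=|\bar\varrho|^2T\in[0,\theta]$.

\begin{theorem}\label{exact}
If $0\in\aff\Xi$, no admissible policy has $\E_xX_T=l$ for all constants $x\in\Xi$. If $0\notin\aff\Xi$, then
\[
v_\D(0)=\frac{e^{-\theta}}{1-e^{-\bar\theta}},\qquad v_\A(0)=\frac{\theta}{\bar\theta\,(e^\theta-1)},
\]
and both values are attained by Gaussian policies. In either class, $V_\C(0)=V^\circ$ if and only if $\varrho^*=\bar\varrho$.
\end{theorem}

\begin{proof}
Write $\aff\Xi=\bar\varrho+D$, where $D$ is a linear space orthogonal to $\bar\varrho$. Let $\zeta=\varrho^*-\bar\varrho\in D$, so that $|\zeta|^2T=\theta-\bar\theta$. By Proposition \ref{reduce} it suffices to work with $0$-claims. The claims constructed below have all moments.

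\textit{Step 1: feasibility.} Let $\xi\in L^2(\PP_*)$. The function
\begin{equation}\label{entire}
f(z)=\E_*\big[\xi\exp\{(z-\varrho^*)'W_T^*-\tfrac T2(z-\varrho^*)'(z-\varrho^*)\}\big],\qquad z\in\mathbb C^d,
\end{equation}
is entire, and $f(x)=\E_x\xi$ for real $x$. The set $\Xi$ has nonempty interior relative to $\aff\Xi$. So if $f$ vanishes on $\Xi$, it vanishes on $\aff\Xi$. Since $f(0)=1$ is required, this forces $0\notin\aff\Xi$. Assume this from now on.

\textit{Step 2: deterministic premia.} Factor $Z=Z^{(1)}Z^{(2)}$, where
\[
Z^{(1)}=e^{-\bar\varrho'W_T^*-\bar\theta/2},\qquad Z^{(2)}=e^{-\zeta'W_T^*-(\theta-\bar\theta)/2}=\frac{d\PP_{\bar\varrho}}{d\PP_*}.
\]
The factors are independent under $\PP_*$. Hence $J=(Z^{(1)}-1)Z^{(2)}$ has mean zero and $\|J\|^2=e^\theta(1-e^{-\bar\theta})$. By Step 1, any $0$-claim satisfies
\[
1=f(0)-f(\bar\varrho)=\Cov_*(J,\xi),
\]
so $\Var_*\xi\ge\|J\|^{-2}$.

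Conversely, take $\xi=J/\|J\|^2$. Independence gives $\E_0\xi=\E_*[ZJ]/\|J\|^2=1$. Let $\varrho\in\D$, and note that $\varrho_t-\varrho^*\in D$. Under $\PP_\varrho$, the pair $(Z^{(1)},Z^{(2)})$ has the $\PP_*$-law of $(Z^{(1)},kZ^{(2)})$, where
\[
k=\exp\Big\{-\int_0^T\zeta'(\varrho_t-\varrho^*)dt\Big\}=\exp\Big\{-\int_0^T{\varrho^*}'(\varrho_t-\varrho^*)dt\Big\}\le1 .
\]
Thus $\E_\varrho\xi=0$ and $\Var_\varrho\xi\le\|J\|^{-2}$.

\textit{Step 3: adapted premia.} A $0$-claim has a representation $\xi=\int_0^Tz_t'dW_t^*$ with $\E_*\int_0^T|z_t|^2dt=\Var_*\xi$. For every bounded $\varrho$, the variable $(\int_0^T|z_t|^2dt)^{1/2}$ is $\PP_\varrho$-integrable. Therefore
\begin{equation}\label{mean}
\E_\varrho\xi=\E_\varrho\int_0^Tz_t'(\varrho_t-\varrho^*)\,dt .
\end{equation}
Fix $x\in\Xi$ and a sign. Let $\varrho_t=x$ when $z_t'(x-\varrho^*)$ has that sign, and $\varrho_t=\varrho^*$ otherwise. Then $\varrho\in\A$, so the left side of \eqref{mean} is zero. Using both signs gives $z_t'(x-\varrho^*)=0$ almost everywhere. Hence $z_t\perp D$, and $z_t'\varrho^*=z_t'\bar\varrho$.

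Now apply \eqref{mean} with $\varrho=0$:
\[
1=-\E_*\int_0^TZ_t\,z_t'\bar\varrho\,dt\le(\Lambda\Var_*\xi)^{1/2},\qquad
\Lambda:=|\bar\varrho|^2\int_0^T\E_*Z_t^2\,dt=\frac{\bar\theta}\theta(e^\theta-1).
\]
So $\Var_*\xi\ge1/\Lambda$.

Conversely, take $\xi=-\Lambda^{-1}\int_0^TZ_t\,\bar\varrho'dW^*_t$. By \eqref{mean}, $\E_0\xi=1$. For $\varrho\in\A$ we have $\bar\varrho'W^*=\bar\varrho'W^\varrho$. Hence $\E_\varrho\xi=0$, and the It\^o isometry together with \eqref{dom} gives $\Var_\varrho\xi\le1/\Lambda$.

Finally, each of the two values equals $v^\circ$ exactly when $\bar\theta=\theta$, that is, when $\zeta=0$.
\end{proof}

For example, let $\Xi=\{a\}\times[b_1,b_2]$ with $a>0$ and $0<b_1<b_2$, so that one of two premia is known. Then $v_\A(0)=(1+b_1^2/a^2)v^\circ$ at every horizon.

\section{Effect of a tolerance}\label{sectol}

Throughout this section $0\in\aff\Xi$, $0<\eps\le\frac12$ and $\ell=\ln(1/\eps)$. Then $\aff\Xi$ is a linear space. So each relative interior point $x$ of $\Xi$ satisfies $\lambda x\in\Xi$ for some $\lambda>1$. Both lower bounds below use such a segment $[x,\lambda x]$.

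\subsection{Tolerance with deterministic premia}

For $\lambda>1$ set
\[
g(\lambda)=\ln\frac{\sqrt\lambda+1}{\sqrt\lambda-1},\qquad\text{so that}\quad\cosh g(\lambda)=\frac{\lambda+1}{\lambda-1}.
\]
We have $2/\sqrt\lambda\le g(\lambda)\le4/\sqrt\lambda$ for $\lambda\ge4$. For compact $\Xi$, define
\[
\kappa=\max\{\lambda\ge1:\ \Xi\cap\lambda\Xi\ne\emptyset\}>1 .
\]
A box $\prod_j[a_j,b_j]$ with $0<a_j<b_j$ has $\kappa=\min_jb_j/a_j$. A ball with centre $x$ and radius $R<|x|$ has $\cosh g(\kappa)=|x|/R$.

\begin{theorem}\label{det}
Suppose $0\in\aff\Xi$. Fix $T$ and let $\eps\to0$.

\textup{(a)} If $\Xi$ is compact, then $\displaystyle\ln v_\D(\eps)=\frac{\ell\ln\ell}{g(\kappa)}+O(\ell)$.

\textup{(b)} In general $\ln v_\D(\eps)\le C\ell^{4/3}$ for a constant $C=C(\Xi,T)$. If $\Xi$ contains a ray $\{\lambda x:\lambda\ge1\}$, then $\ln v_\D(\eps)\asymp\ell^{4/3}$.
\end{theorem}

\begin{proof}
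\textit{Step 1: an extrapolation inequality.} Let $x,\lambda x\in\Xi$ with $\lambda>1$. Put $b=2|x|^2T$ and $n=\lfloor(\ell-\ln2)/g(\lambda)\rfloor$. We show that every $\eps$-claim satisfies
\begin{equation}\label{extra}
\|\xi\|\ge\eps\,(R/\lambda)^n\,e^{-bR^2}\qquad\text{for all }R\ge2\lambda .
\end{equation}
Let $F(t)=f(tx)$ for $t\in\mathbb C$, with $f$ as in \eqref{entire}. Then $F(0)=1$ and $|F|\le\eps$ on $[1,\lambda]$. The Cauchy--Schwarz inequality gives $|F(t)|\le\|\xi\|\exp\{T|tx-\varrho^*|^2/2\}$, where $|\cdot|$ is the Hermitian norm. Since $|\varrho^*|\le|x|$, we get $|F|\le\|\xi\|e^{bR^2}$ on the circle $|t|=R$.

Let $P$ be the Taylor polynomial of $F$ at $0$ of degree $n$. By Cauchy's estimates and $\lambda/R\le\frac12$,
\[
\max_{[1,\lambda]}|P|\le\eps+\|\xi\|e^{bR^2}(\lambda/R)^n .
\]
Chebyshev's extremal inequality \cite{Riv} states that a real polynomial of degree at most $n$ satisfies $|P(0)|\le\cosh(ng(\lambda))\max_{[1,\lambda]}|P|$. As $P(0)=1$, the maximum is at least $e^{-ng(\lambda)}\ge2\eps$. This proves \eqref{extra}.

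\textit{Step 2: lower bounds.} We use Proposition \ref{reduce}(i) and $\Var_*\xi\ge\|\xi\|^2-\eps^2$. For (a), take $\lambda=\kappa$ and $R=\sqrt n$. Then $n=\ell/g(\kappa)+O(1)$, and \eqref{extra} gives $\ln\|\xi\|^2\ge n\ln n-O(\ell)$.

For the ray in (b), take $\lambda=\gamma\ell^{2/3}$ and $R=3\lambda$, with $\gamma>0$ fixed. For large $\ell$ we have $n\ge\ell\sqrt\lambda/5$, so
\[
\ln\|\xi\|\ge\big(\tfrac15\sqrt\gamma-9b\gamma^2\big)\ell^{4/3}-\ell .
\]
The coefficient is positive when $\gamma$ is small.

\textit{Step 3: upper bounds.} For a unit vector $\nu$, put $U=\nu'Y_T/\sqrt T$. Under $\varrho\in\D$ it has law $\mathcal N(m,1)$, where $m=T^{-1/2}\int_0^T\nu'\varrho_tdt$. Let $\delta=\eps/(2+\eps)$. Suppose $h$ has at most exponential growth, $\E_0h(U)=1$, and $|\E_\varrho h(U)|\le\delta$ for all $\varrho\in\D$. Then $\xi=(h(U)-\delta)/(1-\delta)$ is an $\eps$-claim, and Proposition \ref{reduce}(ii) gives
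\[
v_\D(\eps)\le2\sup_{\varrho\in\D}\E_\varrho h(U)^2 .
\]
We obtain $h$ from Lemma \ref{test}, now with $n=\lceil\ln(2/\delta)/g(\lambda)\rceil$.

For (a), Lemma \ref{slab} provides $\nu$ and $a>0$ such that $m\in[a,\kappa a]$ for every $\varrho\in\D$. Lemma \ref{test}(i) with $\lambda=\kappa$ gives $v_\D(\eps)\le2C^nn!$. Since $n=\ell/g(\kappa)+O(1)$, this is the required bound.

For (b), take $\nu=\varrho^*/|\varrho^*|$, so that $m\ge a:=\sqrt\theta$. Apply Lemma \ref{test}(ii) with $\lambda=\ell^{2/3}$. Then $n=O(\ell^{4/3})$ and $\mu=O(\ell^{2/3})$, and the bound follows.
\end{proof}

\subsection{Tolerance with adapted premia}

The payoffs in Theorem \ref{det} oscillate, and their means are small through cancellation. A premium that reacts to prices can undo this cancellation. The lower bound below uses one such premium, whose likelihood ratio is a constant plus a put payoff.

\begin{proposition}\label{bounds}
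Let $x,\lambda x\in\Xi$ with $\lambda>1$. Let $0<\eta<1$ and $K=\eta(1-1/\lambda)/\eps$. Then, for every $T$,
\[
\frac{(1-\eta)^2e^{-\theta}}{\bar\Phi\Big(\dfrac{\ln K-(x'\varrho^*+\frac12|x|^2)T}{|x|\sqrt T}\Big)}
\ \le\ v_\A(\eps)\ \le\
\frac{(1+\eps)^2e^{-\theta}}{\bar\Phi\Big(\dfrac{\ln(1+1/\eps)-\frac32\theta}{\sqrt\theta}\Big)} .
\]
\end{proposition}

\begin{proof}
Let $L=d\PP_0/d\PP_x=\exp\{-x'Y_T+\frac12|x|^2T\}$. Since $Z^2d\PP_*=e^\theta d\PP_{-\varrho^*}$, for every $k>0$ we have
\begin{equation}\label{tail}
\E_*[Z^2\mathbf 1_{L>k}]=e^\theta\,\bar\Phi\Big(\frac{\ln k-(x'\varrho^*+\frac12|x|^2)T}{|x|\sqrt T}\Big).
\end{equation}
This identity holds for any $x\ne0$, and $L=Z$ when $x=\varrho^*$.

\textit{Step 1: an adapted premium.} Put $\gamma=K/(\lambda-1)$ and
\[
G_t=\E_x[\gamma+(K-L)_+\mid\mathcal F_t^Y].
\]
We have $L=\exp\{-x'W_T^x-\frac12|x|^2T\}$. Differentiating the conditional expectation with respect to the current value of $W^x_t$ gives
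\[
dG_t=G_t\beta_t\,x'dW_t^x,\qquad\beta_t=\frac{\E_x[L\mathbf 1_{L<K}\mid\mathcal F^Y_t]}{G_t}\in\Big[0,\frac K\gamma\Big]=[0,\lambda-1].
\]
So $\varrho_t=(1+\beta_t)x$ belongs to $\A$, and $d\PP_\varrho/d\PP_x=G_T/G_0$. Also $G_0\le K+\gamma=\eta/\eps$.

\textit{Step 2: lower bound.} Put--call parity reads $L=(L-K)_++K+\gamma-G_T$. For an $\eps$-claim, \eqref{claim} therefore gives
\[
1=\E_x[L\xi]=\E_x[(L-K)_+\xi]+(K+\gamma)\E_x\xi-G_0\E_\varrho\xi\le\E_x[(L-K)_+\xi]+\eta .
\]
The remaining expectation equals $\E_*[J\xi]$, where $J=Z(1-K/L)_+$. Since $0\le J\le Z\mathbf 1_{L>K}$ and $\E_*\xi\le0$,
\[
1-\eta\le\Cov_*(J,\xi)\le\big(\E_*[Z^2\mathbf 1_{L>K}]\,\Var_*\xi\big)^{1/2}.
\]
The lower bound follows from \eqref{tail} and Proposition \ref{reduce}(i).

\textit{Step 3: upper bound.} Let $k=1+1/\eps$ and $\Psi=\E_*[Z^2\mathbf 1_{Z>k}]$, and set
\begin{equation}\label{crash}
\xi=-\eps+\frac{1+\eps}{\Psi}\,Z\mathbf 1_{Z>k}.
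\end{equation}
Then $\E_0\xi=1$ and $\xi\ge-\eps$. By \eqref{dom}, every $\varrho\in\A$ satisfies
\[
\E_\varrho(\xi+\eps)\le\E_*(\xi+\eps)\le\frac{1+\eps}k=\eps,\qquad
\Var_\varrho\xi\le\E_*(\xi+\eps)^2=\frac{(1+\eps)^2}\Psi .
\]
Now apply Proposition \ref{reduce}(ii), and \eqref{tail} with $x=\varrho^*$.
\end{proof}

The two bounds match asymptotically, whatever the shape of $\Xi$.

\begin{theorem}\label{adapted}
Suppose $0\in\aff\Xi$, and keep $\Xi$ fixed.

\textup{(a)} If $T$ is fixed and $\eps\to0$, then $\displaystyle\ln v_\A(\eps)=\frac{\ell^2}{2\theta}+O(\ell\ln\ell)$.

\textup{(b)} If $T\to\infty$, $\eps\to0$ and $(\ell-\frac32\theta)/\sqrt\theta\to y\in[-\infty,\infty]$, then
\[
\frac{v_\A(\eps)}{v^\circ}\longrightarrow\frac1{\bar\Phi(y)}\in[1,\infty].
\]

\textup{(c)} If $T\to\infty$ and $\ell/\theta\to\alpha\in(0,\infty)$, then
\[
\frac1\theta\ln v_\A(\eps)\longrightarrow-1+\frac12\Big(\alpha-\frac32\Big)_+^2 .
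\]
In particular, $V_\A(\eps)-V^\circ$ tends to $0$ if $\alpha<\frac32+\sqrt2$, and to $+\infty$ if $\alpha>\frac32+\sqrt2$.
\end{theorem}

\begin{proof}
Choose $x_1$ and $r>0$ such that $\Xi$ contains the closed ball of the linear space $\aff\Xi$ with centre $x_1$ and radius $r$. For $0<\eta<1$, put $x=(1-\eta)\varrho^*+\eta x_1$. By convexity, $\Xi$ contains the corresponding ball with centre $x$ and radius $\eta r$. As $|x|\le|x_1|$, we may take $\lambda=1+\eta r/|x_1|$ in Proposition \ref{bounds}. Then
\[
|x-\varrho^*|=O(\eta),\qquad\ln K=\ell+2\ln\eta+O(1),
\]
with constants depending only on $\Xi$. Recall that $-\ln\bar\Phi(s)=\frac12s_+^2+O(\ln(2+s_+))$ for all real $s$.

For (a), take $\eta=1/\ell$. Both arguments of $\bar\Phi$ in Proposition \ref{bounds} are then $\ell/\sqrt\theta+O(\ln\ell)$, which gives the expansion.

For (b) and (c), take $\eta=1/T$. Both arguments now have the form
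\[
\Big(\frac{\ell-\frac32\theta}{\sqrt\theta}+O\Big(\frac{\ln T}{\sqrt T}\Big)\Big)\Big(1+O\Big(\frac1T\Big)\Big).
\]
Moreover $(1-\eta)^2$, $(1+\eps)^2$ and $e^\theta v^\circ$ all tend to $1$. Both limits follow. The last assertion follows from $V_\A-V^\circ=\Delta^2(v_\A-v^\circ)$.
\end{proof}

\begin{remark}
Since $0\in\aff\Xi$, some $x\in\Xi$ has $(x-\varrho^*)'\varrho^*>0$. By \eqref{miss}, the policy of Remark \ref{frozen} needs a tolerance $\eps\sim e^{-\theta}$ as $T\to\infty$. The claim \eqref{crash} achieves $\eps=e^{-\alpha\theta}$, for any fixed $0<\alpha<3/2$, with variance term $(1+o(1))v^\circ$. Against adapted premia, no policy does this for $\alpha\ge3/2$. Apart from exploration noise, the improved policy pays the constant $l+\eps\Delta$ outside the crash event $\{Z>1+1/\eps\}$.
\end{remark}

\begin{remark}
A finite training sample does not remove the obstruction. Suppose prices are observed for a time $\tau$ before trading starts, the same class of premia applies over the whole period, and means and variances include the randomness of the sample. A feasible policy then yields an $\eps$-claim on the horizon $T+\tau$. The infeasibility statement and the lower bounds on $\Var_*\xi$ apply with that horizon. The leading term in Theorem \ref{det}(a) does not depend on it.
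\end{remark}

\section{A numerical example}\label{secnum}

Take one asset, $\Xi=[0.3,0.6]$ and $T=1$. Then $\theta=0.09$ and $v^\circ\approx10.6$. By \eqref{miss}, the policy of Remark \ref{frozen} has expected gain $\Delta$ at the premium $0.3$ and about $1.91\Delta$ at the premium $0.6$.

To bound the cost of a narrower band, apply Proposition \ref{bounds} with $x=0.3$, $\lambda=2$ and $\eta=0.9$. For $\eps=0.1$ and $\eps=0.05$, the arguments of $\bar\Phi$ exceed $4.56$ and $6.87$. The inequality $\bar\Phi(s)\le e^{-s^2/2}/(s\sqrt{2\pi})$ gives
\[
v_\A(0.1)>300\,v^\circ,\qquad v_\A(0.05)>2\times10^8\,v^\circ .
\]
Against adapted premia, the gap from the value in \cite{MZZ} is thus already large at a tolerance of ten per cent.

\section{Conclusion}\label{secconc}

We have measured the value of the information contained in the multiplier \eqref{oracle}. Without it, the exact mean and the value of \cite{MZZ} can be achieved together only when $\varrho^*$ is also the point of $\aff\Xi$ nearest to the origin. When $0\in\aff\Xi$, the exact mean is unattainable, and at a fixed horizon the cost of a tolerance $\eps$ grows faster than every power of $1/\eps$. These conclusions concern a two-sided constraint. If only $\E_\varrho X_T\ge l$ is required for deterministic premia, the value of \cite{MZZ} stands, by Remark \ref{frozen}.

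For adapted premia and $0\in\aff\Xi$, the long-horizon threshold is $\ell=\frac32\theta$. For deterministic premia, the inequality $v_\D\le v_\A$ shows that the threshold is at least as large. We have not determined its exact value.

\appendix
\section{The auxiliary lemmas in Theorem \ref{det}}\label{app}

\begin{lemma}\label{slab}
If $\Xi$ is compact, there is a unit vector $\nu$ such that $\min_{x\in\Xi}\nu'x>0$ and $\max_{x\in\Xi}\nu'x\le\kappa\min_{x\in\Xi}\nu'x$.
\end{lemma}

\begin{proof}
For $\lambda>\kappa$, the compact convex sets $\Xi$ and $\lambda\Xi$ are disjoint. So there is a unit vector $\nu_\lambda$ in the span of $\Xi$ with $\max_\Xi\nu_\lambda'x<\lambda\min_\Xi\nu_\lambda'x$. As $\lambda>1$, the minimum is positive. Let $\nu$ be a limit point of $\nu_\lambda$ as $\lambda\downarrow\kappa$. Then $\min_\Xi\nu'x\ge0$ and $\max_\Xi\nu'x\le\kappa\min_\Xi\nu'x$. If the minimum were zero, $\nu$ would be orthogonal to $\Xi$. This is impossible for a unit vector in its span.
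\end{proof}

\begin{lemma}\label{test}
Let $a>0$, $\lambda>1$, let $n\ge1$ be an integer, and let $G$ be standard normal. Put $\mu=2n/((\lambda-1)a)$. There are real functions $h_1,h_2$ of at most exponential growth, with $\E h_j(G)=1$, such that:

\textup{(i)} for $m\in[a,\lambda a]$, $\ |\E h_1(m+G)|\le2e^{-ng(\lambda)}$ and $\E h_1(m+G)^2\le C^nn!$, where $C=C(a,\lambda)$;

\textup{(ii)} for $m\ge a$, $\ |\E h_2(m+G)|\le2e^{-ng(\lambda)}$ and $\E h_2(m+G)^2\le2\cdot9^ne^{16\mu^2}$.
\end{lemma}

\begin{proof}
Let $\mathcal T_n$ be the Chebyshev polynomial of degree $n$, and define
\[
w(z)=\frac{z-a}{(\lambda-1)a},\qquad F_1(z)=\frac{\mathcal T_n(1-2w(z))}{\cosh(ng(\lambda))},\qquad F_2(z)=e^{-\mu z}F_1(z).
\]
Then $F_j(0)=1$, and $|F_j|\le2e^{-ng(\lambda)}$ on $[a,\lambda a]$.

Let $\tilde G$ be an independent copy of $G$. Put $\Gamma=G+i\tilde G$ and $h_j(u)=\E F_j(u+i\tilde G)$. By symmetry $h_j$ is real, and it has at most exponential growth. The law of $\Gamma$ is rotation invariant. The mean value property and Jensen's inequality therefore give
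\[
\E h_j(m+G)=F_j(m),\qquad\E h_j(m+G)^2\le\E|F_j(m+\Gamma)|^2 .
\]

(i) All zeros of $F_1$ lie in $[a,\lambda a]$, so $|F_1(z)|\le(1+|z|/a)^n$. Since $\E|\Gamma|^{2n}=2^nn!$,
\[
\E|F_1(m+\Gamma)|^2\le4^n\big((1+\lambda)^{2n}+(2/a^2)^nn!\big)\le C^nn! .
\]

(ii) For complex $w$ we have $|\mathcal T_n(1-2w)|\le(3+4|w|)^n$. If $m\ge\lambda a$, then $w=w(m)\ge1$ and $3+4w\le e^{2w}$. As $2nw(m)=\mu(m-a)$, the bound $|F_2(m)|\le2e^{-ng(\lambda)}$ extends to all $m\ge a$.

For any complex $w$ we also have $3+4|w|\le3e^{2|w|}$. So, for $m\ge a$,
\[
|F_2(m+\Gamma)|\le e^{-\mu m+\mu|\Gamma|}\,3^ne^{\mu(m-a)+\mu|\Gamma|}\le3^ne^{2\mu|\Gamma|}.
\]
Finally, $4\mu|\Gamma|\le16\mu^2+|\Gamma|^2/4$ and $\E e^{|\Gamma|^2/4}=2$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Au} {\sc A.~Au}, {\em Action-space entropy regularization in Bayesian Markowitz}, arXiv:2602.16862 (2026).
\bibitem{Bar} {\sc E.~W.~Barankin}, {\em Locally best unbiased estimates}, Annals of Mathematical Statistics, 20 (1949), pp.~477--501.
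\bibitem{BM} {\sc N.~B\"auerle and A.~MacKay}, {\em Mean-variance optimization in ambiguous financial markets with learning}, arXiv:2606.11318 (2026).
\bibitem{CL} {\sc T.~T.~Cai and M.~G.~Low}, {\em Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional}, Annals of Statistics, 39 (2011), pp.~1012--1041.
\bibitem{CE} {\sc Z.~Chen and L.~Epstein}, {\em Ambiguity, risk, and asset returns in continuous time}, Econometrica, 70 (2002), pp.~1403--1443.
\bibitem{DDJ} {\sc M.~Dai, Y.~Dong, and Y.~Jia}, {\em Learning equilibrium mean-variance strategy}, Mathematical Finance, 33 (2023), pp.~1166--1212.
\bibitem{DS} {\sc H.~Doss and J.~Sethuraman}, {\em The price of bias reduction when there is no unbiased estimate}, Annals of Statistics, 17 (1989), pp.~440--442.
\bibitem{IP} {\sc A.~Ismail and H.~Pham}, {\em Robust Markowitz mean-variance portfolio selection under ambiguous covariance matrix}, arXiv:1610.06805; Mathematical Finance, 29 (2019), pp.~174--207.
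\bibitem{JZ} {\sc H.~Jin and X.~Y.~Zhou}, {\em Continuous-time portfolio selection under ambiguity}, Mathematical Control and Related Fields, 5 (2015), pp.~475--488.
\bibitem{MMR} {\sc F.~Maccheroni, M.~Marinacci, and D.~Ruffino}, {\em Alpha as ambiguity: Robust mean-variance portfolio analysis}, Econometrica, 81 (2013), pp.~1075--1113.
\bibitem{MZZ} {\sc C.~Mou, W.~Zhang, and C.~Zhou}, {\em Robust exploratory mean-variance problem with drift uncertainty}, arXiv:2108.04100 (2021).
\bibitem{PP} {\sc E.~Pardoux and S.~Peng}, {\em Adapted solution of a backward stochastic differential equation}, Systems \& Control Letters, 14 (1990), pp.~55--61.
\bibitem{PWZ} {\sc H.~Pham, X.~Wei, and C.~Zhou}, {\em Portfolio diversification and model uncertainty: A robust dynamic mean-variance approach}, Mathematical Finance, 32 (2022), pp.~349--404.
\bibitem{Riv} {\sc T.~J.~Rivlin}, {\em Chebyshev Polynomials}, 2nd ed., Wiley, 1990.
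\bibitem{RS} {\sc T.~J.~Rivlin and H.~S.~Shapiro}, {\em A unified approach to certain problems of approximation and minimization}, Journal of the Society for Industrial and Applied Mathematics, 9 (1961), pp.~670--699.
\bibitem{Wang} {\sc H.~Wang}, {\em Large scale continuous-time mean-variance portfolio allocation via reinforcement learning}, arXiv:1907.11718 (2019).
\bibitem{WZ} {\sc H.~Wang and X.~Y.~Zhou}, {\em Continuous-time mean-variance portfolio selection: A reinforcement learning framework}, Mathematical Finance, 30 (2020), pp.~1273--1308.
\bibitem{WY} {\sc Y.~Wu and P.~Yang}, {\em Chebyshev polynomials, moment matching, and optimal estimation of the unseen}, Annals of Statistics, 47 (2019), pp.~857--883.
\bibitem{ZL} {\sc X.~Y.~Zhou and D.~Li}, {\em Continuous-time mean-variance portfolio selection: A stochastic LQ framework}, Applied Mathematics and Optimization, 42 (2000), pp.~19--33.
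\end{thebibliography}
\end{document}
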